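\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}

\title{Fundamental Limits of Topology-Aware Generalization Analysis for Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norm-based generalization bounds for graph convolutional networks (GCNs) see the graph through a single factor, a function of the $n\times n$ propagation matrix $L$ and the depth $d$. This factor has been lowered from a power of the maximum degree to $\|L\|_2^{2d-2}$, and Yi recently proposed $\frac1n\|L^{d-1}\one\|_2^2$. We determine how far it can be lowered for each individual $L$. The answer is the squared gain of a linear network on $L$ whose nodes can be switched on and off. For every real matrix $L$, we prove a PAC-Bayesian margin bound with this factor and a matching lower bound. The match is up to a polynomial in depth and width and a change in the number of channels, which is immaterial for wide networks. It follows that the proposed factor can be too large by order $n$ for nonnegative matrices, and that it is exponentially too small for high-pass filters, where the proposed bound fails. We then find the limit for factors that can be computed efficiently. For invertible $L$, a semidefinite program approximates the gain within $\pi/2$ per layer, whatever the size of the graph. Any smaller constant is NP-hard to achieve, even for symmetric $L$.
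\end{abstract}

\section{Introduction}
A graph convolutional network alternates learned transformations of node features with a fixed propagation step along the graph. The propagation matrix is therefore part of the model, and a theory of generalization should say how it affects the number of samples needed. Successive analyses have given smaller and smaller answers. Without a lower bound for the matrix at hand, one cannot tell whether an answer reflects the graph or only the proof.

\subsection{Related Works}
For graph classification, Garg et al.\ \cite{garg} and Liao et al.\ \cite{liao} obtained bounds that grow with a power of the maximum degree. The latter extends the PAC-Bayesian perturbation argument of Neyshabur et al.\ \cite{neyshabur}. The degree term was replaced with $\|L\|_2^{2d-2}$ by Ju et al.\ \cite{ju} for smooth activations and by Sun and Lin \cite{sun} for ReLU. Using the sensitivity matrices of \cite{unified}, Yi \cite{yi} stated a spatial bound with the smaller factor $\frac1n\|L^{d-1}\one\|_2^2$ for arbitrary $L\in\R^{n\times n}$, and a spectral bound in terms of the eigenvalues of $L$. Other recent work treats adversarial robustness \cite{liang} and spectral networks in the transductive setting \cite{fourier}. The closest lower bound that we know is in \cite{ju}. It shows that $\|L\|_2^{2d-2}$ is attained on the complete graph with linear activations.

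Our methods also draw on the estimation of Lipschitz constants, where it is customary to treat activation patterns as free variables. This gives an upper estimate, called the formal global Lipschitz constant in \cite{wang}. Our semidefinite program uses the quadratic constraints of LipSDP \cite{fazlyab} with bounded inputs, as in \cite{wang}. For one hidden layer, \cite{wang} obtained approximation ratios and hardness results from Grothendieck-type inequalities. The Gaussian inequality behind our constant $\pi/2$ is the one used in the matrix cube theorem of Ben-Tal and Nemirovski \cite{bental}, and the idea of simulating contractions by commuting multiplication operators appears in \cite{helton}. Our hardness proof starts from a theorem of Bri\"et, Regev and Saket \cite{briet}.

\subsection{Motivation and Contributions}
\textbf{Motivation.} The factor in \cite{yi} expresses an appealing idea. The readout averages over nodes, so only the part of $L$ that reaches the average should count. Taking this idea to its limit requires knowing what can reach the average. ReLU units switch nodes off, which can undo cancellations inside $L^{d-1}$. On the other hand, all nodes share the same weights, so it is not clear which switching patterns a network can produce, or how much weight norm they cost.

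\textbf{Contributions.} We answer these questions and obtain the following results.
\begin{itemize}
\item \textbf{The optimal graph factor of every propagation matrix.} We define the gated gain $\tau_q(L)$ with $q$ channels and show that it governs the generalization gap from above and below (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound rests on an exact simulation: every admissible switching pattern can be imposed by auxiliary channels whose weights have arbitrarily small norm.
\item \textbf{The limit of efficiently computable factors.} A semidefinite program approximates the gain of an invertible matrix within $\pi/2$ per layer, and $\gO(d^4)$ channels suffice to witness this (Theorem \ref{thm:sdp}). The constant $\pi/2$ is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thm:hard}).
\end{itemize}

Section II introduces the model and the gain. Section III states the results and compares them with \cite{yi}. Section IV contains the proofs, Section V concludes, and the Appendix collects four lemmas.

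\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row of $X$. The all-one vector is $\one$. The symbols $\odot$ and $\otimes$ denote entrywise and Kronecker products. Absolute values, indicators and the ReLU $\phi$ act entrywise. Constants in $\gO(\cdot)$ and $\Omega(\cdot)$ are universal. To approximate $x$ within a factor $c$ means to output a number in $[x,cx]$. Throughout, $d\ge2$ and $k=d-1$.

\section{Preliminaries}
We use the model of \cite{liao,yi}. Fix $L\in\R^{n\times n}$. A sample consists of node features $X\in\R^{n\times h_0}$ with $\|X\|_{2,\infty}\le B$ and a label $y\in\{1,\dots,K\}$. A GCN with weights $w=(W_1,\dots,W_d)$, $W_l\in\R^{h_{l-1}\times h_l}$ and $h_d=K$, computes
\begin{equation}
H_0=X,\qquad H_l=\phi(LH_{l-1}W_l)\quad(1\le l\le k),\qquad f_w(X)^T=\tfrac1n\one^TH_kW_d .
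\end{equation}
Its width is $\max_{1\le l\le d}h_l$, which does not count the feature dimension $h_0$.

\subsection{Norm-based Bounds}
\textbf{Margin loss.} Let $\gL_\gamma(f_w)$ be the probability that $f_w(X)[y]-\max_{j\ne y}f_w(X)[j]\le\gamma$, and let $\hat\gL_\gamma(f_w)$ be the frequency of this event in $m\ge2$ i.i.d.\ samples. The spectral complexity is
\[
\Phi(w)=\sum_{l=1}^d\|W_l\|_F^2\prod_{j\ne l}\|W_j\|_2^2 .
\]

\textbf{PAC-Bayesian inequality.} We use McAllester's bound \cite{mcallester}. Fix a prior $P$ and a margin $\gamma$. With probability at least $1-\delta$, every distribution $Q$ on the weights satisfies
\begin{equation}\label{eq:pb}
\E_{w\sim Q}\,\gL_\gamma(f_w)\le\E_{w\sim Q}\,\hat\gL_\gamma(f_w)+\sqrt{\frac{D_{\rm KL}(Q\|P)+\ln\frac{2m}{\delta}}{2(m-1)}} .
\end{equation}

\textbf{The best coefficient.} The following definition makes our question precise.
\begin{definition}\label{def:valid}
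A number $T\ge0$ is \emph{valid} for $(L,d,h)$ if there is a constant $C$ with the following property. For all $h_0,B,m$ and every two-class distribution, with probability at least $\frac12$, all GCNs of depth $d$ and width at most $h$ satisfy
\[
\gL_0(f_w)\le\hat\gL_1(f_w)+\frac1{16}+\sqrt{\frac{TB^2\Phi(w)+C\ln m}{m}} .
\]
We denote the infimum of the valid numbers by $T^\star(L,d,h)$.
\end{definition}
Setting the margin to $1$ only fixes the scale. The slack $\frac1{16}$ makes validity easier to achieve, so lower bounds on $T^\star$ also apply to inequalities without it. The statement of \cite[Theorem 1]{yi} implies $T^\star=\gO(d^2\frac1n\|L^{k}\one\|_2^2)$.

\subsection{The Gated Gain}
\subsubsection{Admissible gates}
Define subspaces of $\R^n$ by
\[
\gH_0=\R^n,\qquad \gZ_l=L\gH_{l-1},\qquad \gH_l=\operatorname{span}\phi(\gZ_l).
\]
In any GCN on $L$, the columns of $LH_{l-1}W_l$ lie in $\gZ_l$ and those of $H_l$ lie in $\gH_l$. Call $z\in\gZ_l$ \emph{generic} if it vanishes only in the coordinates where all of $\gZ_l$ vanishes. Generic vectors are dense in $\gZ_l$. The admissible gates of layer $l$ are
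\[
\gP_l=\{\,1[z>0]: z\in\gZ_l\text{ generic}\,\}\subseteq\{0,1\}^n .
\]
If $L$ is invertible, then $\gZ_l=\R^n$ and every gate is admissible.

\subsubsection{Gated networks}
A \emph{gated network} with $q$ channels has an input $S_0\in\R^{n\times q}$, matrices $V_l\in\R^{q\times q}$ with $V_1=I$ and $\|V_l\|_2\le1$, and matrices $M_l\in\R^{n\times q}$ with columns in $\gP_l$. It computes
\begin{equation}\label{eq:gated}
Z_l=LS_{l-1}V_l,\qquad S_l=M_l\odot Z_l\qquad(1\le l\le k)
\end{equation}
and outputs $\frac1n\one^TS_k$. The gates are chosen without regard to the signs of $Z_l$.
\begin{definition}
The \emph{gated gain} $\tau_q(L)$ is the largest Euclidean norm of the output of a gated network with $q$ channels and $\|S_0\|_{2,\infty}\le1$.
\end{definition}
The depth is left implicit. Padding with zeros shows that $\tau_q$ is nondecreasing in $q$, and by Lemma \ref{lem:saturate} it is constant for $q\ge n(n+1)$. The output is affine in each column of each $M_l$. Allowing columns in $\conv\gP_l$ therefore does not increase the largest output for a given input.

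\subsubsection{A semidefinite relaxation}
A \emph{relaxed trajectory} is a sequence $S_0,\dots,S_k$ of arrays with $n$ rows in a common Hilbert space such that $\|S_0\|_{2,\infty}\le1$ and
\begin{equation}\label{eq:relaxed}
Z_l=LS_{l-1},\qquad S_l=\tfrac12(Z_l+E_l),\qquad \|(E_l)_{i,:}\|_2\le\|(Z_l)_{i,:}\|_2\quad\text{for all }i .
\end{equation}
Its value is $\frac1n\|\one^TS_k\|_2$, and $\Gamma(L)$ denotes the largest value. After squaring, the objective and the constraints are linear in the Gram matrix of the $dn$ rows of $S_0,E_1,\dots,E_k$. Hence $\Gamma(L)^2$ is the optimum of a semidefinite program of size $dn$ with a compact feasible set.

\section{Optimal Topology-Aware Bounds}
We first identify the optimal graph factor and then turn to its computation.

\begin{theorem}\label{thm:upper}
Let $L\in\R^{n\times n}$, $\varepsilon,\delta\in(0,1)$ and $\bar h=h+\lceil\ln n\rceil$. With probability at least $1-\delta$, for all $\gamma>0$, every GCN of depth $d$ and width at most $h$ satisfies
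\[
\gL_0(f_w)\le\hat\gL_\gamma(f_w)+\varepsilon+\gO\left(\sqrt{\frac{B^2d^2\,(h+\ln\frac d\varepsilon)\,\tau_{\bar h}(L)^2\,\Phi(w)}{\gamma^2m}+\frac{\ln\frac m\delta}{m}}\right).
\]
\end{theorem}
\begin{proof}See Section \ref{sec:upper}.\end{proof}

\begin{remark}
Taking $\varepsilon=1/m$ gives a margin bound of the usual form. By Lemma \ref{lem:values}, $\tau_q(L)\le\min\{\|L\|_2^{k},\frac1n\one^T|L|^{k}\one\}$ for all $q$. The graph factor is thus never larger than that of \cite{ju,sun}.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $L\in\R^{n\times n}$ and $q\ge1$ satisfy $\tau_q(L)>0$. There is $N_0=N_0(L,d,q)$ such that the following holds for all integers $m\ge N\ge N_0$ and all $B,\gamma>0$ with $B\tau_q(L)/\gamma=4\sqrt N$. For some two-class distribution with $\|X\|_{2,\infty}\le B$, with probability at least $1-e^{-N/32}$, there is a GCN of depth $d$ and width at most $q+n$ with $\Phi(w)\le2dq$ and
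\[
\gL_0(f_w)-\hat\gL_\gamma(f_w)\ \ge\ \frac18\sqrt{\frac Nm}\ =\ \frac{B\,\tau_q(L)}{32\,\gamma\sqrt m}.
\]
If $L$ is invertible or entrywise nonnegative, the width $q+n$ can be replaced by $2dq$.
\end{theorem}
\begin{proof}See Section \ref{sec:lower}.\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $h\ge q+n$, or that $h\ge2dq$ and $L$ is invertible or entrywise nonnegative. Then
\[
\frac{\tau_q(L)^2}{2^{13}\,dq}\ \le\ T^\star(L,d,h)\ \le\ \gO\big(d^2(h+\ln d)\big)\,\tau_{\bar h}(L)^2 .
\]
In particular, for every $L$ and every $h\ge n(n+2)$, the ratio of $T^\star(L,d,h)$ to $\tau_h(L)^2$ lies between $\Omega(1/(dh))$ and $\gO(d^2(h+\ln d))$, unless both vanish.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper} with $\varepsilon=\frac1{16}$ and $\delta=\frac12$. For the lower bound, assume $\tau_q>0$ and let $T$ be valid. Apply Theorem \ref{thm:lower} with $\gamma=1$ and $m=N$. For large $N$, its event intersects that of Definition \ref{def:valid}, so $\frac1{256}\le32dqT/\tau_q^2+C\ln N/N$. Let $N\to\infty$. For the last claim, take $q=h-n$ and use Lemma \ref{lem:saturate}.
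\end{proof}

\begin{remark}[Closed forms]
Lemma \ref{lem:values} evaluates the gain in two cases, where it is independent of $q$ up to a constant. For entrywise nonnegative $L$, which covers vanilla and random walk GCNs,
\[
\tau_q(L)^2=\Big(\tfrac1n\one^TL^{k}\one\Big)^2\le\tfrac1n\|L^{k}\one\|_2^2 ,
\]
with equality exactly when $L^k\one$ is constant. The graph factor of \cite{yi} is therefore sufficient in this case, and optimal for random walk GCNs. It can be far from optimal otherwise. For the adjacency matrix of a star and odd $k$, we have $L^2\one=(n-1)\one$, and the right side is $n^2/(4n-4)$ times the left.

For an invertible spectral filter of a vertex-transitive graph, $\frac14\|L\|_2^k\le\tau_q(L)\le\|L\|_2^k$. On these graphs the factor of \cite{ju,sun} is already optimal, whatever the shape of the filter.
\end{remark}

\begin{remark}[Signed filters]\label{rem:signed}
Let $A_G$ be the adjacency matrix of any $D$-regular bipartite graph, and consider the high-pass filter $L=\frac13(2I-A_G/D)$. Its eigenvalues lie in $[\frac13,1]$ and $L\one=\frac13\one$, so $\frac1n\|L^k\one\|_2^2=9^{-k}$. The $\pm1$ vector $s$ of the bipartition satisfies $Ls=s$. Use $s$ as input, keep every gate open before the last layer, and there close one side. This gives $\tau_1(L)\ge\frac12$. Hence $T^\star\ge2^{-15}/d$ for $h\ge2d$, whereas \cite[Theorem 1]{yi} would give $\gO(d^29^{-k})$.

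That theorem therefore does not hold for general $L$. Its proof removes diagonal matrices $P$ of ReLU derivatives from a product on the ground that $0\preceq P\preceq I$, but this does not imply $PAP\preceq A$ for $A\succeq0$.

Neither the spectral radius nor any norm of $L^k$ can serve for all matrices. The matrix $L=\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ has $L^2=0$. Yet the input $\one$ and the admissible gate $(1,0)^T$ give $\tau_1(L)\ge1$ at every depth.
\end{remark}

\begin{theorem}\label{thm:sdp}
For all $L$ and $q$, we have $\tau_q(L)\le\Gamma(L)$. If $L$ is invertible and $q\ge512d^4$, then
\[
\Gamma(L)\le6\,(\pi/2)^{d-1}\,\tau_q(L).
\]
Consequently, for invertible $L$ of any size and $h\ge1024d^5$,
\[
\Omega\big(d^{-5}(2/\pi)^{2d}\big)\,\Gamma(L)^2\le T^\star(L,d,h)\le\gO(d^2h)\,\Gamma(L)^2 .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:sdp}.\end{proof}

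\begin{remark}
Invertibility cannot be dropped. Let $d=3$ and $Lx=(0,x_1,x_1,x_2-x_3)^T$. Then $\gZ_2=\{0\}$, so every GCN outputs zero and $\tau_q(L)=0$. Closing node $3$ but not node $2$ is inadmissible, but the relaxation allows it and gives $\Gamma(L)\ge\frac14$. The same gate is admissible for $L+\eta I$ with $\eta\ne0$. Thus the optimal graph factor is discontinuous at this $L$.
\end{remark}

\begin{theorem}\label{thm:hard}
Fix $1\le c<\pi/2$ and a polynomially bounded width $h(d)\ge2d$. For every sufficiently large even $d$, it is NP-hard to approximate $T^\star(L,d,h(d))$ within a factor $c^{2d}$, given a symmetric invertible rational matrix $L$. The same holds for approximating $\tau_q(L)$ within $c^d$, for any $q$.
\end{theorem}
\begin{proof}See Section \ref{sec:hard}.\end{proof}

\begin{remark}
Take a polynomially bounded width $h(d)\ge1024d^5$ and assume $\mathrm P\ne\mathrm{NP}$. By Theorems \ref{thm:sdp} and \ref{thm:hard}, the best valid coefficient that can be computed in polynomial time exceeds $T^\star$ by $(\pi/2+o(1))^{2d}$ in the worst case over invertible $L$, as $d\to\infty$ through even values. This limit applies to every proof technique, including every design of sensitivity matrices.
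\end{remark}

\section{Proofs}
We use two standard Gaussian facts \cite{davidson,blm}. A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$. A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.

\subsection{Perturbation Analysis and Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Pad the hidden layers with zeros to width $h$, and put $\tau=\tau_{\bar h}(L)$. For $Y\in\R^{n\times h}$, let $\psi(Y)$ be the largest output norm of a gated network with input $Y$. Then $\psi$ is a seminorm and $\psi(Y)\le\tau\|Y\|_{2,\infty}$.

\subsubsection{Perturbation bound}
Let $u=(U_1,\dots,U_d)$. Put $a_1=\psi(XW_1)$ and $b_1=\psi(XU_1)$, and put $a_l=\|W_l\|_2$ and $b_l=\|U_l\|_2$ for $l\ge2$. We claim that
\begin{equation}\label{eq:pert}
\|f_w(X)\|_2\le\prod_{l=1}^d a_l,\qquad
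\|f_{w+u}(X)-f_w(X)\|_2\le\sum_{j=1}^d b_j\prod_{l<j}(a_l+b_l)\prod_{l>j}a_l .
\end{equation}
Lemma \ref{lem:secant} with $z=0$ writes each ReLU layer as multiplication by gates in $\conv\gP_l$. This gives the first inequality after normalizing the weights.

For the second, compare the network in which the first $j$ layers are perturbed with the one in which the first $j-1$ are perturbed. They agree in the layers $l<j$, where we use Lemma \ref{lem:secant} with $z=0$. In the layers $l\ge j$, we apply the lemma to corresponding columns of their pre-activations. The difference of the outputs is then computed from $X$ by gates in $\conv\gP_l$ and the weights
\[
W_1+U_1,\ \dots,\ W_{j-1}+U_{j-1},\ U_j,\ W_{j+1},\ \dots,\ W_d .
\]
Its norm is at most the $j$-th term in \eqref{eq:pert}. Summing over $j$ proves the claim.

\subsubsection{Gaussian perturbations}
Fix $X$ and let $u\sim\mathcal N(0,\sigma^2I)$. Let $s=\lfloor(\ln n)/h\rfloor+1$, so that $\ln n\le sh\le\bar h$. Let $Y_1,\dots,Y_s$ be independent copies of $XU_1$. Running $s$ gated networks side by side gives
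\[
\sum_{i=1}^s\psi(Y_i)^2\le\tau^2\,\big\|[Y_1,\dots,Y_s]\big\|_{2,\infty}^2 .
\]
Each squared row norm on the right is at most $\sigma^2B^2$ times a $\chi^2_{sh}$ variable. Since $\E e^{\chi^2_{sh}/4}=2^{sh/2}$, the maximum of $n$ such variables has mean at most $4\ln n+2sh\ln2\le6sh$. Hence $\E b_1^2\le6h\sigma^2B^2\tau^2$. Moreover, $b_1$ is a $B\tau$-Lipschitz function of $U_1$ in the Frobenius norm.

Set $t=3\sqrt h+\sqrt{2\ln(2d/\varepsilon)}$. By a union bound, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:good}
b_1\le B\tau\sigma t\qquad\text{and}\qquad b_l\le\sigma t\quad(2\le l\le d).
\end{equation}

\subsubsection{Generalization bound}
The rest follows the scheme of \cite{neyshabur}. If some $W_l$ vanishes, then $\hat\gL_\gamma=1$ and there is nothing to prove. Otherwise, divide each $W_l$ by its spectral norm and divide $\gamma$ by the product of these norms. This preserves the losses and $\Phi(w)/\gamma^2$, and now $\Phi(w)=\sum_l\|W_l\|_F^2\ge1$. If $\gamma\ge2B\tau$, then \eqref{eq:pert} again gives $\hat\gL_\gamma=1$. In the remaining case, choose the integer $j\ge0$ with $\gamma_j\le\gamma<2\gamma_j$, where $\gamma_j=2^{-j}B\tau$.

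Take $\sigma=\sigma_j=2^{-j}/(8dt)$. Under \eqref{eq:good}, the output changes by at most
\[
B\tau\big((1+\sigma_jt)^d-1\big)\le2d\sigma_jtB\tau=\gamma_j/4 ,
\]
so the margin changes by at most $\gamma_j/2$. This holds with probability at least $1-\varepsilon/2$ for each $X$ separately. Therefore
\[
\gL_0(f_w)\le\E_u\gL_{\gamma_j/2}(f_{w+u})+\tfrac\varepsilon2,\qquad
\E_u\hat\gL_{\gamma_j/2}(f_{w+u})\le\hat\gL_\gamma(f_w)+\tfrac\varepsilon2 .
\]
Apply \eqref{eq:pb} for all $j\ge0$ simultaneously, with margin $\gamma_j/2$, prior $\mathcal N(0,\sigma_j^2I)$ and failure probability $2^{-j-1}\delta$. The posterior $\mathcal N(w,\sigma_j^2I)$ has divergence
\[
32d^2t^24^j\Phi(w)\le128\,d^2t^2B^2\tau^2\Phi(w)/\gamma^2 .
\]
This also dominates the term $j\ln2$ from the union bound, and the theorem follows. \qed

\subsection{Carrier Construction and Proof of Theorem \ref{thm:lower}}\label{sec:lower}
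A signal that memorizes $N$ labels with bounded weights has amplitude $N^{-1/2}$. For large $N$, even a very weak auxiliary signal can dominate it and decide which ReLUs are open. We build such a signal and cancel it after each use, so that the GCN simulates an optimal gated network exactly.

Fix a gated network \eqref{eq:gated} with $\|S_0\|_{2,\infty}\le1$ and a unit vector $v$ such that $\frac1n\one^TS_kv=\tau_q(L)$.

\subsubsection{Control signals}
There are matrices $R_l\in\R^{n\times q}$ with columns in $\gZ_l$ such that
\begin{equation}\label{eq:control}
\phi(R_l+\theta Z_l)=\phi(R_l)+\theta S_l\qquad\text{for all }|\theta|\le1 .
\end{equation}
Indeed, suppose that the columns of $S_{l-1}$ lie in $\gH_{l-1}$, as they do for $l=1$. Then those of $Z_l$ lie in $\gZ_l$. Choose $R_l$ with generic columns and $1[R_l>0]=M_l$. By genericity, $Z_l$ vanishes wherever $R_l$ does, so we can scale $R_l$ until $|R_l|\ge|Z_l|$ entrywise. This gives \eqref{eq:control}. The case $\theta=1$ shows that the columns of $S_l$ lie in $\gH_l$, which continues the induction.

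\subsubsection{Carriers}
A \emph{carrier} of width $r$ is a sequence $C_0,\dots,C_k\in\R^{n\times r}$ such that, for some matrices $A_l,D_l,F_l$,
\begin{equation}\label{eq:carrier}
C_l=\phi(LC_{l-1}A_l),\qquad R_l=LC_{l-1}D_l,\qquad\phi(R_l)=C_lF_l\qquad(1\le l\le k).
\end{equation}

\textbf{General case.} We take $r=n$ and arrange that the columns of $C_l$ span $\gH_l$. Start with $C_0=I$. Given $C_{l-1}$, the columns of $LC_{l-1}$ span $\gZ_l$. We can thus choose $A_l$ so that the columns of $LC_{l-1}A_l$ are $n$ vectors of $\gZ_l$ whose images under $\phi$ span $\gH_l$. The same spanning properties provide $D_l$ and $F_l$.

\textbf{Invertible case.} Put $Q=[L^{-1}R_1,\dots,L^{-k}R_k]$ and $C_l=[\phi(L^lQ),\phi(-L^lQ)]$, so that $r=2kq$. The difference of the two halves of $LC_{l-1}$ is $L^lQ$, which contains $R_l$ as a block. All three relations in \eqref{eq:carrier} follow.

\textbf{Nonnegative case.} Here $\tau_q=\frac1n\one^TL^k\one$ by Lemma \ref{lem:values}, so it suffices to treat $q=1$. The choice $S_l=Z_l=R_l=C_l=L^l\one$ satisfies \eqref{eq:control} and \eqref{eq:carrier} with $r=1$ and all coefficients equal to $1$.

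The network below has width $q+r$, which is within the stated limit in each case.

\subsubsection{Exact simulation}
Let $\epsilon\in(0,1)$, $\eta=\epsilon^{d+1}$ and $N\ge\eta^{-2}$. For $a\in\{1,\dots,N\}$ and $s\in\{\pm1\}^N$, with $e_a$ the $a$-th basis vector of $\R^N$, define
\begin{align*}
X_a&=\big[\,e_a^T\otimes S_0,\ \ \epsilon C_0\,\big], &
W_1&=\begin{pmatrix}N^{-1/2}s\otimes I_q&0\\ \epsilon^{d}D_1&\epsilon A_1\end{pmatrix},\\
W_l&=\begin{pmatrix}V_l&0\\ \epsilon^{d+1-l}(D_l-F_{l-1}V_l)&\epsilon A_l\end{pmatrix}\quad(2\le l\le k), &
W_d&=\begin{pmatrix}v&0\\-\epsilon F_kv&0\end{pmatrix}.
\end{align*}
The matrix $W_d$ has two columns. Put $t=s_a/\sqrt N$, so that $|t|\le\eta$. We claim that on input $X_a$,
\begin{equation}\label{eq:state}
LH_{l-1}W_l=\big[\,\eta R_l+tZ_l,\ \ \epsilon^{l+1}LC_{l-1}A_l\,\big],\qquad
H_l=\big[\,\eta C_lF_l+tS_l,\ \ \epsilon^{l+1}C_l\,\big].
\end{equation}
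The first identity implies the second by \eqref{eq:control} and \eqref{eq:carrier}. For $l=1$, the first identity follows by multiplying out. For $l\ge2$, the second identity at layer $l-1$ shows that the left block of $LH_{l-1}W_l$ is
\[
L(\eta C_{l-1}F_{l-1}+tS_{l-1})V_l+\eta LC_{l-1}(D_l-F_{l-1}V_l)=tZ_l+\eta R_l ,
\]
and that the right block is as stated. This proves \eqref{eq:state}. In the readout, the two terms $\pm\eta C_kF_kv$ cancel, leaving
\begin{equation}\label{eq:output}
f_w(X_a)^T=\big(s_a\tau_q(L)/\sqrt N,\ 0\big).
\end{equation}

The upper left block of each $W_l$ has spectral norm at most $1$ and squared Frobenius norm at most $q$. The other nonzero blocks do not depend on $N$ or $s$, and they tend to zero with $\epsilon$. We can therefore fix $\epsilon$, depending only on $L,d,q$, so that $\Phi(w)\le2dq$ and $\|X_a\|_{2,\infty}\le2$ for all $N,s,a$. Set $N_0=\lceil\eta^{-2}\rceil$.

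\subsubsection{Generalization gap}
We finish with the usual random-label argument. Let $a$ be uniform on $\{1,\dots,N\}$, let $X=\frac B2X_a$, and let the label be uniform and independent of $a$. By \eqref{eq:output} and homogeneity, the output is $(2\gamma s_a,0)$. Hence $\gL_0(f_w)=\frac12$ for every $s$.

Let $\Delta_a$ be the number of samples with index $a$ and label $1$, minus the number with index $a$ and label $2$. Choosing $s_a$ with $s_a\Delta_a=|\Delta_a|$ gives
\[
\hat\gL_\gamma(f_w)=\frac12-\frac1{2m}\sum_a|\Delta_a| .
\]
With $\lambda=m/N\ge1$, we have $\E\Delta_a^2=\lambda$ and $\E\Delta_a^4\le\lambda+3\lambda^2\le4\lambda^2$. H\"older's inequality gives $\E|\Delta_a|\ge(\E\Delta_a^2)^{3/2}(\E\Delta_a^4)^{-1/2}\ge\sqrt\lambda/2$. Thus $\sum_a|\Delta_a|$ has mean at least $\sqrt{mN}/2$. Replacing one sample changes this sum by at most $2$. By the bounded differences inequality \cite{blm}, it is at least $\sqrt{mN}/4$ with probability at least $1-e^{-N/32}$. On this event the gap is at least $\frac18\sqrt{N/m}$. \qed

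\subsection{Gaussian Rounding and Proof of Theorem \ref{thm:sdp}}\label{sec:sdp}
\subsubsection{Validity of the relaxation}
The output norm of a gated network is convex in each $V_l$, and every square contraction is a convex combination of orthogonal matrices. So $\tau_q$ is attained with orthogonal $V_l$. Write $S_l=\frac12(Z_l+E_l)$, where $E_l=2M_l\odot Z_l-Z_l$ has the same row norms as $Z_l$. Multiplying $S_l,Z_l,E_l$ on the right by $(V_1\cdots V_l)^T$ gives a relaxed trajectory of the same value. Hence $\tau_q\le\Gamma$.

\subsubsection{Dimension reduction}
We show that some relaxed trajectory in $\R^r$, $r=32d^2$, has value at least $\Gamma/2$. The difficulty is that a random projection to $\R^r$ distorts some of the $n$ rows badly. We control the errors in mean square and bound their effect by $\Gamma$ itself.

Take an optimal trajectory in $\R^{dn}$ and a $dn\times r$ matrix $G$ with i.i.d.\ $\mathcal N(0,1/r)$ entries. For a row vector $x$, put $\tilde x=xG$. This is a linear isometry into the Hilbert space $\mathbb H$ of random vectors in $\R^r$ with norm $\|\xi\|_{\mathbb H}=(\E\|\xi\|_2^2)^{1/2}$. So $(\tilde S_l)$ is a relaxed trajectory in $\mathbb H$ of value $\Gamma$. Since $|a-1|\le|a^2-1|$ for $a\ge0$, and $\chi_r^2/r$ has variance $2/r$,
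\begin{equation}\label{eq:jl}
\E\big(\|\tilde x\|_2-\|x\|_2\big)^2\le\epsilon^2\|x\|_2^2,\qquad\epsilon=\sqrt{2/r}=\frac1{4d}.
\end{equation}

Let $z$ and $e$ be the $i$-th rows of $Z_l$ and $E_l$. Define the random $r\times r$ contraction
\[
O_{l,i}=\frac{\tilde z^T\tilde e}{\|\tilde z\|_2\max\{\|\tilde z\|_2,\|\tilde e\|_2\}},
\]
with $O_{l,i}=0$ if $\tilde z=0$. Let $\gK_l$ be the linear map that sends an array $S$ to the array with rows $\frac12(LS)_{i,:}(I+O_{l,i})$.

Put $\Delta_l=\tilde S_l-\gK_l\tilde S_{l-1}$ for $l\ge1$. Its $i$-th row has length $\frac12(\|\tilde e\|_2-\|\tilde z\|_2)_+$. By \eqref{eq:jl} and $\|e\|_2\le\|z\|_2$, this row has $\mathbb H$-norm at most $\epsilon\|z\|_2=\epsilon\|\tilde z\|_{\mathbb H}$. Let $Y$ be obtained by projecting each row of $\tilde S_0$ onto the unit ball of $\R^r$, and put $\Delta_0=\tilde S_0-Y$. By \eqref{eq:jl}, the rows of $\Delta_0$ have $\mathbb H$-norm at most $\epsilon$. With $\gR_l=\frac1n\one^T\gK_k\cdots\gK_{l+1}$, linearity gives
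\[
\tfrac1n\one^T\tilde S_k=\gR_0Y+\sum_{l=0}^k\gR_l\Delta_l .
\]

Suppose that an array $S$ is reached at layer $l$ by some relaxed trajectory in $\mathbb H$. Each $O_{l',i}$ acts as a contraction on $\mathbb H$, so the maps $\gK_{l+1},\dots,\gK_k$ continue that trajectory. Hence $\|\gR_lS\|_{\mathbb H}\le\Gamma$. This applies to $S=\Delta_0/\epsilon$ when $l=0$, and to both arrays $S=\frac12(\tilde Z_l\pm\Delta_l/\epsilon)$ when $l\ge1$. It follows that $\|\gR_l\Delta_l\|_{\mathbb H}\le2\epsilon\Gamma$ for all $l$, and
\[
\|\gR_0Y\|_{\mathbb H}\ge\Gamma-2d\epsilon\Gamma=\Gamma/2 .
\]
For each realization of $G$, the sequence $Y,\gK_1Y,\gK_2\gK_1Y,\dots$ is a relaxed trajectory in $\R^r$ of value $\|\gR_0Y\|_2$. Some realization has value at least $\Gamma/2$.

\subsubsection{Rounding to gates}
Let $(S_l)$ now denote this trajectory in $\R^r$. By monotonicity we may take $q=512d^4=16d^2r$. Put $\alpha=2/\pi$, and let $p_{l,i}$ be the function that Lemma \ref{lem:round} assigns to the $i$-th rows of $Z_l$ and $E_l$.

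For $1\le l\le k$ and $1\le c\le q$, draw independent pairs $(g_{l,c},g'_{l,c})$ distributed as in that lemma. Let $G_l,G_l'\in\R^{r\times q}$ have columns $g_{l,c}/\sqrt q$ and $g'_{l,c}/\sqrt q$, and set $(M_l)_{ic}=p_{l,i}(g_{l,c},g'_{l,c})$. Since $L$ is invertible, the columns of $M_l$ lie in $\conv\gP_l=[0,1]^n$. Define
\[
Q_0=S_0,\qquad Q_l=\big(M_l\odot(LQ_{l-1}G_l)\big)G_l'^T .
\]
The $i$-th row of $Q_l$ is
\[
\frac1q\sum_{c=1}^qp_{l,i}(g_{l,c},g'_{l,c})\,\big\langle(LQ_{l-1})_{i,:},g_{l,c}\big\rangle\,g_{l,c}'^T .
\]
It is linear in $Q_{l-1}$, which is independent of the pairs of layer $l$. Lemma \ref{lem:round} and induction give $\E Q_l=\alpha^lS_l$.

Up to normalization, the recursion is a gated network with input $S_0G_1$ and matrices $V_l=G_{l-1}'^TG_l$, followed by $G_k'^T$. Therefore
\[
\alpha^k\,\frac\Gamma2\le\E\big\|\tfrac1n\one^TQ_k\big\|_2\le\tau_q\,\E\prod_{l=1}^k\|G_l\|_2\|G_l'\|_2\le\tau_q\big(\E\|G_1\|_2^2\big)^k .
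\]
The Gaussian facts give $\E\|G_1\|_2^2\le(1+\sqrt{r/q})^2+1/q\le1+1/d$. Since $2(1+1/d)^k<6$, we obtain $\Gamma\le6(\pi/2)^k\tau_q$. The bounds on $T^\star$ follow from Corollary \ref{cor:main} with this $q$. \qed

\subsection{Hard Propagation Matrices and Proof of Theorem \ref{thm:hard}}\label{sec:hard}
For a positive semidefinite $A\in\R^{\nu\times\nu}$, let $\mu=\max_{s\in\{\pm1\}^\nu}s^TAs$. We use two known results.
\begin{itemize}
\item For every $c'<\pi/2$, it is NP-hard to approximate $\mu$ within $c'$, given a rational $A$. This is \cite[Theorem 1.3]{briet}, where it is stated for $\sqrt\mu$.
\item For all vectors $y_i$ of norm at most $1$, we have $\sum_{i,j}A_{ij}\langle y_i,y_j\rangle\le\frac\pi2\mu$ \cite{nesterov}.
\end{itemize}
Scale $A$ so that $\max_iA_{ii}=1$. Then $|A_{ij}|\le1$ and $\mu\ge\Tr A\ge1$. We construct a matrix whose gain is multiplied by $\mu$ in every layer, and then make it symmetric.

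\subsubsection{One quadratic program per layer}
Index $n_0=4\nu^2$ nodes by $(i,j,a,b)\in\{1,\dots,\nu\}^2\times\{\pm1\}^2$ and define
\[
J_{(i,j,a,b),(i',j',a',b')}=\tfrac12\,ab'A_{ij'} .
\]
For $x\in\R^{n_0}$, put $\bar x_j=\frac12\sum_{i,a,b}b\,x_{ijab}$, so that $(Jx)_{ijab}=a(A\bar x)_i$. Let $\tau_q^\circ$ be the gain of $J$ when all gates in $\{0,1\}^{n_0}$ are allowed. We claim that
\begin{equation}\label{eq:base}
\mu^k\le\tau_q^\circ\le\sqrt{\pi/2}\;\mu^k\qquad\text{for all }q .
\end{equation}

Write $\|u\|_A^2=u^TAu$. Convexity gives $\|u\|_A\le\sqrt\mu\|u\|_\infty$, and the Cauchy--Schwarz inequality gives $\|Au\|_1\le\sqrt\mu\|u\|_A$. If $x'=p\odot Jx$ for a gate $p$, then
\begin{equation}\label{eq:step}
\bar x'_j=\sum_i\Big(\tfrac12\sum_{a,b}ab\,p_{ijab}\Big)(A\bar x)_i,\qquad
\frac{\one^Tx'}{n_0}=\frac1{2\nu^2}\sum_{i,j}\Big(\tfrac12\sum_{a,b}a\,p_{ijab}\Big)(A\bar x)_i .
\end{equation}
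Both coefficients in parentheses lie in $[-1,1]$. Hence
\[
\|\bar x'\|_A\le\mu\|\bar x\|_A,\qquad\frac{|\one^Tx'|}{n_0}\le\frac{\sqrt\mu}{2\nu}\|\bar x\|_A .
\]
Apply the bar to matrices column by column, and consider $(\Tr\bar S_l^TA\bar S_l)^{1/2}$. Right multiplication by a contraction does not increase this quantity, so each layer multiplies it by at most $\mu$. The rows of $\bar S_0$ have norm at most $2\nu$, so it starts at no more than $2\nu\sqrt{\pi\mu/2}$. Using the first inequality for $k-1$ layers and the second for the last layer gives the upper bound in \eqref{eq:base}.

For the lower bound, let $s$ attain $\mu$. Use one channel with input $x_{ijab}=bs_j$, so that $\bar x=2\nu s$. In the first $k-1$ layers, take $p_{ijab}=1[ab=s_is_j]$. By \eqref{eq:step}, each of them multiplies $\bar x$ by $\mu$. In the last layer, take $p_{ijab}=1[a=s_i]$. The output is $\mu^k$.

\subsubsection{Symmetrization}
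Let $\Pi$ be the permutation matrix of $(i,j,a,b)\mapsto(j,i,b,a)$. The entries of $\Pi J$ are $\frac12bb'A_{jj'}$. Thus $\Pi J$ is symmetric and $J^T=\Pi J\Pi$.

Let $d\ge4$ be even and write $k=2r+1$. Put
\[
t=8(r+1)(3n_0)^k,\qquad\beta=t^{k(r+1)},\qquad\Theta=t^{(r+1)^2}.
\]
The nodes of $L$ form levels $0,\dots,r$. Level $0$ consists of $\beta^2$ copies of the node set of $J$, and every other level is one copy. So $n=(\beta^2+r)n_0$. We define $L$ as the sum of the following blocks:
\begin{itemize}
\item $t\beta^{-1}[J,\dots,J]$ from level $0$ to level $1$, and $t^jJ$ from level $j-1$ to level $j$ for $2\le j\le r$;
\item the transposes of these blocks, in the opposite directions;
\item the loop $t^{r+1}\Pi J$ from level $r$ to itself;
\item $\eta I$ on every level, with $\eta\in\{\frac1{n+1},\frac2{n+1},\dots,1\}$ chosen to make $L$ invertible.
\end{itemize}
Such an $\eta$ exists because at most $n$ values fail. The matrix $L$ is symmetric and rational, and for fixed $d$ it can be constructed in polynomial time. Call the displayed power of $t$ the \emph{exponent} of a block, with exponent $0$ for $\eta I$. A block with exponent $j$ has spectral norm at most $n_0t^j$.

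Fix a gated network on $L$ with $\|S_0\|_{2,\infty}\le1$, and expand each of the $k$ occurrences of $L$ into blocks. At most three blocks leave any level, so the output is a sum over at most $(r+1)3^k$ walks on the levels. Suppose that a walk starts at a level with $n'$ nodes, ends at a level with $n''$ nodes, and has total exponent $\kappa$. Tracking Frobenius norms shows that its contribution has norm at most $n_0^kt^\kappa\sqrt{n'n''}/n$.

If an endpoint is not level $0$, then $\sqrt{n'n''}/n\le1/\beta$ and $\kappa\le k(r+1)$. The contribution is then at most $n_0^k$. If both endpoints are level $0$, the $l$-th step has exponent at most $\min\{l,k+1-l\}$, so $\kappa\le(r+1)^2$. Equality forces the loop at step $r+1$. It therefore holds only for the \emph{main walk}, which climbs to level $r$, takes the loop and descends. All other walks together contribute at most
\[
(r+1)3^kn_0^k\,\Theta/t=\Theta/8 .
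\]

Apart from scalars and copies, the main walk applies $J$ a total of $r$ times, then $\Pi J$, and then $\Pi J\Pi$ a total of $r$ times. Relabel the nodes by $\Pi$ from step $r+1$ onward. Every step then applies $J$, and the gates are merely permuted. The first step averages the $\beta^2$ input blocks and multiplies by $\beta$. The last step sends the result to each copy and divides by $\beta$.

The main walk thus contributes $\Theta\beta^2/(\beta^2+r)$ times an average of outputs of gated networks on $J$, whose inputs have rows of norm at most $1$. Conversely, any one such network is obtained by treating all copies alike, since all gates are admissible for $L$. As $\beta^2/(\beta^2+r)\in[\frac78,1]$ and $\mu\ge1$, the bounds \eqref{eq:base} give
\begin{equation}\label{eq:hardgain}
\tfrac34\,\Theta\mu^k\le\tau_q(L)\le\tfrac32\,\Theta\mu^k\qquad\text{for all }q .
\end{equation}

\subsubsection{Hardness}
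By \eqref{eq:hardgain} and Corollary \ref{cor:main}, there is a polynomial $P$, independent of $A$, such that
\[
P(d)^{-1}\,\Theta^2\mu^{2k}\le T^\star(L,d,h(d))\le P(d)\,\Theta^2\mu^{2k}.
\]
The number $\Theta$ is known. An approximation of $T^\star$ within $c^{2d}$ therefore gives one of $\mu$ within $(c^dP(d))^{1/k}$. Likewise, an approximation of $\tau_q$ within $c^d$ gives one of $\mu$ within $(2c^d)^{1/k}$. Both factors tend to $c$, so they are below $\pi/2$ for large $d$. The theorem follows from \cite{briet}. \qed

\section{Conclusion}
The dependence of margin bounds for ReLU GCNs on the propagation matrix is governed by the gated gain. It reduces to a walk count for nonnegative matrices and, up to a constant, to a power of the spectral norm for invertible filters on vertex-transitive graphs. For general invertible matrices, the threshold for approximating it efficiently is $\pi/2$ per layer.

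These results concern the graph factor, and we have not optimized the polynomial dependence on depth and width. The lower bound is for worst-case distributions, and its feature dimension and sample size may have to be large in terms of $L$ and $d$. It applies to bounds that are free of the feature dimension, such as \cite[Theorem 1]{yi} and Theorem \ref{thm:upper}. Smaller factors may be possible for a fixed feature dimension, or for narrow networks on singular signed matrices.

\section{Appendix}
\subsection{Useful Lemmas}
\begin{lemma}\label{lem:secant}
For all $z,z'\in\gZ_l$, there is $p\in\conv\gP_l$ with $\phi(z')-\phi(z)=p\odot(z'-z)$.
\end{lemma}
\begin{proof}
If $z$ is generic, then $z_t=z+t(z'-z)$ is generic for all but finitely many $t$. The vector $p=\int_0^11[z_t>0]\,dt$ then lies in $\conv\gP_l$ and satisfies the identity. The general case follows because generic vectors are dense and $\conv\gP_l$ is compact.
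\end{proof}

\begin{lemma}\label{lem:saturate}
Let $q_*=n(n+1)$. Then $\tau_q(L)=\tau_{q_*}(L)$ for all $q\ge q_*$.
\end{lemma}
\begin{proof}
Take a gated network with $q$ channels and put $Y_l=S_{l-1}V_l$. Let $y_c$ and $s_c$ be the columns of $Y_l$ and $S_l$. The pair
\[
(Y_lY_l^T,S_lS_l^T)=\sum_c(y_cy_c^T,s_cs_c^T)
\]
lies in a space of dimension $q_*$. By Carath\'eodory's theorem for cones, it is a nonnegative combination of at most $q_*$ of the summands. Keep the corresponding columns and their gates, and multiply the columns by the square roots of the coefficients. We obtain $Y_l',S_l'\in\R^{n\times q_*}$ with $S_l'=M_l'\odot LY_l'$, $Y_l'Y_l'^T=Y_lY_l^T$ and $S_l'S_l'^T=S_lS_l^T$.

For $l\ge2$, we have $Y_l'Y_l'^T\preceq S_{l-1}'S_{l-1}'^T$. Hence $Y_l'=S_{l-1}'V_l'$ for the contraction $V_l'=(S_{l-1}')^{+}Y_l'$, where $+$ denotes the pseudoinverse. This defines a gated network with $q_*$ channels and input $Y_1'$. Its input row norms and its output norm are unchanged.
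\end{proof}

\begin{lemma}\label{lem:round}
Let $\alpha=2/\pi$, and let $g,g'$ be jointly Gaussian standard vectors in $\R^r$ with $\E gg'^T=\alpha I$. If $\|e\|_2\le\|z\|_2$, there is a measurable $p:\R^r\times\R^r\to[0,1]$ with
\[
\E\big[p(g,g')\,\langle z,g\rangle\,g'\big]=\tfrac\alpha2(z+e).
\]
\end{lemma}
\begin{proof}
We may assume $\|z\|_2=1$. As $p$ varies, the left side ranges over a convex set. This set is compact, by weak-$*$ compactness of $\{0\le p\le1\}$ in $L^\infty$. It thus suffices to show that its support function at each unit vector $b$ is at least $\frac\alpha2\langle z+e,b\rangle$.

The variables $\xi=\langle z,g\rangle$ and $\xi'=\langle b,g'\rangle$ are standard normal with correlation $\rho=\alpha\langle z,b\rangle$. The classical formula for their absolute moment gives
\[
\E|\xi\xi'|=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)\ge\tfrac2\pi\big((1-\rho^2)+\rho^2\big)=\alpha .
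\]
The support function at $b$ is therefore
\[
\E(\xi\xi')_+=\tfrac12\rho+\tfrac12\E|\xi\xi'|\ge\tfrac\alpha2\big(\langle z,b\rangle+1\big)\ge\tfrac\alpha2\langle z+e,b\rangle .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:values}
The following hold for every $q$.
\begin{enumerate}
\item For every $L$, we have $\tau_q(L)\le\min\{\|L\|_2^k,\frac1n\one^T|L|^k\one\}$.
\item If $L$ is entrywise nonnegative, then $\tau_q(L)=\frac1n\one^TL^k\one$.
\item If $L$ is symmetric and invertible and commutes with a transitive group of node permutations, then $\tau_q(L)\ge\frac14\|L\|_2^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Gates and the matrices $V_l$ do not increase row norms. Thus $\|S_l\|_F\le\|L\|_2\|S_{l-1}\|_F$, and the vector $a_l$ of row norms of $S_l$ satisfies $a_l\le|L|a_{l-1}$ entrywise. The output norm is at most $\frac1n\one^Ta_k\le\|S_k\|_F/\sqrt n$, while $a_0\le\one$ and $\|S_0\|_F\le\sqrt n$.

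2) Since $\phi(L^l\one)=L^l\one$, induction gives $L^l\one\in\gZ_l$. The gate of a sufficiently close generic vector is open on the support of $L^l\one$. With these gates and input $\one$, we get $S_l=L^l\one$, which attains the bound in 1).

3) Let $P$ be the orthogonal projection onto an eigenspace whose eigenvalue has modulus $\|L\|_2$. It commutes with the group, so its diagonal is constant. Thus $C=nP/\Tr P$ is a Gram matrix of unit vectors, and $|\Tr(L^kC)|=n\|L\|_2^k$. Grothendieck's inequality, whose constant is less than $2$ \cite{krivine}, gives $x,y\in\{\pm1\}^n$ with $x^TL^ky\ge\frac n2\|L\|_2^k$. Use the input $y$ and keep all gates open before the last layer. One of the last gates $1[x>0]$ and $1[x<0]$ gives an output of modulus at least $\frac14\|L\|_2^k$.
\end{proof}

\end{document}
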